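# How short is the range of idiosyncratic noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Generalized Factor Analysis (GFA), idiosyncratic noise is noise whose covariance is a bounded operator. It is interpreted as short range interaction, although its correlations need not decay uniformly. We show in which sense the interpretation is right. Place unit-variance agents, with covariance of norm at most $M$, on a locally finite $\chi$-colorable graph. Once white noise of variance $\chi\sinh^2\big(\log(4M+2)/(4R)\big)$ is added, the variances and the covariances of neighbors are exactly those of a moving average of range $R$. For even $\chi$ this bound is asymptotically attained along suitable sequences $(M,R)$. On any graph, allowing a small error on the edges, one can instead find a finite range covariance with the same norm bound. Among sequences of bounded variance, local imitation under all groupings and bounded-degree wirings of the agents characterizes the idiosyncratic ones. On a bounded-degree network, sufficiently high correlation of neighbors rules out idiosyncratic noise exactly when the network lacks Yu's property A.

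## I. Introduction

Bottegal and Picci [1], building on [2], [3], model a large ensemble of random agents as a *flocking* component, driven by finitely many factors, plus an *idiosyncratic* component. They prove that a sequence is idiosyncratic exactly when its covariance is a bounded operator on $\ell^2$. They then interpret this component as short range interaction, on the grounds that the entries of such an operator decay away from the diagonal [1, Sec. V-A]. The argument is repeated in [4].

The decay does hold along each fixed row. A range of interaction, however, requires decay that is uniform over the rows, and this can fail under every labeling of the agents. So it is not clear that boundedness has anything to do with range. We shall see that it does, if the question is asked about what neighboring agents can measure.

### A. Problem statement and scope of the paper

Random variables are real, with zero mean and finite variance. Agents sit at the vertices of a finite or countable simple graph $G$, which need not be connected. We write $B_R(o)$ for the ball of radius $R$ about $o$. Agent $k$ has output $\mathbf y(k)$, scalar unless otherwise stated, and $\Sigma(k,j)=\mathbb E\,\mathbf y(k)\mathbf y(j)^\top$. Inequalities between infinite matrices are tested on finitely supported vectors.

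Let $[X]_G$ be the matrix obtained from $X$ by setting to zero all entries with $\operatorname{dist}(k,j)>1$. Two covariances are **locally equivalent** if $[\Sigma]_G=[\Gamma]_G$. A matrix has *propagation* at most $R$ if its entries vanish for $\operatorname{dist}(k,j)>R$.

On a locally finite graph, a **moving average of range $R$** is a field
$$\mathbf z(k)=\sum_{o\in B_R(k)}h(k,o)\,\mathbf w(o),$$
where the $\mathbf w(o)$ are mutually uncorrelated finite-dimensional vectors. The covariances of these fields form the cone $\mathcal M_R$ of matrices
$$\Gamma=\sum_o\Gamma_o,\qquad \Gamma_o\ge0\ \text{ supported on } B_R(o)\times B_R(o).\tag{1}$$
They have propagation at most $2R$. If the degrees and variances are bounded, they are bounded operators.

We ask two questions. Can the local data $[\Sigma]_G$ distinguish idiosyncratic noise from a moving average? Can they distinguish a flock from idiosyncratic noise?

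### B. Examples

*1) Boundedness without decay.* On the 3-regular tree, let $\mathbf y(k)=\mathbf w(k)+\sum_{j\sim k}\mathbf w(j)$, with $\mathbf w$ white of unit variance. Then $\|\Sigma\|\le16$, and neighbors have covariance $2$. If the agents could be numbered so that $\Sigma(k,j)\to0$ uniformly as $|k-j|\to\infty$, neighbors would have labels differing by a bounded amount. Balls would then grow at most linearly, which they do not.

*2) Agreement without a flock.* On the same tree fix an end, and let $p(k)$ be the neighbor of $k$ in its direction. The field $R^{-1/2}\sum_{i=0}^{R-1}\mathbf w(p^i(k))$ is idiosyncratic. Yet all neighbors have correlation $1-1/R$.

### C. Structure of the paper

Section II reviews earlier work. Section III contains the main result, a localization theorem with explicit radius, and its sharpness. Section IV gives a version that preserves the norm bound. Section V derives a characterization of idiosyncratic sequences and answers the second question. Section VI realizes the local data by a stable linear network. The theorems of Sections III and IV and Theorem 5.1 are believed to be new. The longer proofs are in the Appendix.

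## II. A short review of GFA and localization

A GFA representation is a decomposition $\mathbf y=\hat{\mathbf y}+\tilde{\mathbf y}$ into uncorrelated parts. Here $\tilde{\mathbf y}$ is idiosyncratic and $\hat{\mathbf y}=F\mathbf x$ has finitely many factors with strongly linearly independent loadings. With one factor, this last condition means $F\notin\ell^2$. By [1, Theorem 3.1], we may take "idiosyncratic" to mean that the covariance is bounded on $\ell^2$.

The usual way to shorten the range of a covariance is *tapering*, that is, entrywise multiplication by a finite range correlation matrix [5]. A graph of bounded degree has Yu's **property A** [6] if for every $\beta>0$ it carries a correlation matrix $K$ of finite propagation with $K(k,j)\ge1-\beta$ on all edges. For connected graphs this is [7, Theorem 3], and we use it as the definition in general. Thus property A says that good tapers exist. Lattices and trees have it, and families of expanders do not.

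In [7] finite propagation of $K$ is relaxed to being a norm limit of finite propagation operators. Related characterizations are operator norm localization [8] and uniform local amenability [9]. Our localization theorems do not need property A. They apply where no good taper exists, and mere boundedness of $\Sigma$ takes its place.

For *invariant* fields on vertex-transitive graphs, the spectral measures produced by local rules are described in [10], [11]. Local solutions of a semidefinite program on sparse random graphs are studied in [12]. We assume neither invariance nor randomness of the graph.

Put $\rho_d=2\sqrt{d-1}/d$. For each $d\ge3$ there are arbitrarily large connected bipartite $d$-regular graphs whose random walk has second largest eigenvalue at most $\rho_d$ [13]. These are Ramanujan graphs. We use them through a standard inequality. Let a finite connected graph $H$ have adjacency matrix $A_H$ and degree matrix $D_H$, and let the second largest eigenvalue of $D_H^{-1}A_H$ be at most $\lambda\in[0,1]$. Splitting off the constant eigenvector and applying Cauchy–Schwarz gives
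$$x^\top A_Hx\le\Big(\lambda+\frac{\operatorname{vol}B}{\operatorname{vol}H}\Big)x^\top D_Hx\qquad\text{for $x$ supported in }B,\tag{2}$$
where $\operatorname{vol}$ denotes the sum of the degrees.

## III. Local imitation of idiosyncratic noise

For $M\ge1$ and integers $R\ge1$, set
$$\delta(M,R)=\sinh^2\Big(\frac{\log(4M+2)}{4R}\Big).$$

**Theorem 3.1.** *Let $G$ be locally finite.*

*(a) Let $G$ be $\chi$-colorable, and let the outputs be vectors of arbitrary finite dimensions. Let $\Lambda$ be block diagonal, with $\Sigma(k,k)\le\Lambda(k,k)$ for all $k$ and $\Sigma\le M\Lambda$. Then $\Sigma+\chi\,\delta(M,R)\Lambda$ is locally equivalent to an element of $\mathcal M_R$.*

*(b) With no condition on colorings, let $\Sigma$ be a scalar correlation matrix with $\|\Sigma\|\le M$. Then some $\Gamma\in\mathcal M_R$ satisfies $|\Gamma(k,j)-\Sigma(k,j)|\le\delta(M,R)$ whenever $\operatorname{dist}(k,j)\le1$.*

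For a correlation matrix one takes $\Lambda=I$ in (a). Added noise of variance $\varepsilon\le1$ then requires only a range of order $\sqrt{\chi/\varepsilon}\,\log(4M+2)$, whatever the size and shape of the network. For an arbitrary idiosyncratic field one may take $\Lambda=\|\Sigma\|I$ and $M=1$.

The proof combines duality with the following lemma. Chebyshev polynomials $T_R$ are used in it as in the eigenvalue bounds for graph diameter [14]. We write $L_B$ for the principal submatrix of $L$ on $B$.

**Lemma 3.1.** *Let $G$ be finite and $c>0$. Let $L=[L]_G$ be symmetric, with $0\le L_B\le cI$ for every ball $B$ of radius $R$. Let $N\ge0$ be block diagonal, and suppose $0\le S\le MN$ and $\operatorname{tr}S\le\operatorname{tr}N$. Then*
$$\operatorname{tr}(LS)\ge-c\,\delta(M,R)\operatorname{tr}N .$$

*Proof.* We may assume $\operatorname{tr}N=1$. Put $p(x)=T_R(1-2x/c)$, so that $|p|\le1$ on $[0,c]$. Let $u$ be supported at one vertex $o$, and let $B=B_R(o)$. Then $L^nu=L_B^nu$ for $n\le R$, so $\|p(L)u\|\le\|u\|$. Since $N$ is a sum of matrices $uu^\top$ with such vectors $u$,
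$$\operatorname{tr}\big(p(L)^2S\big)\le M\operatorname{tr}\big(p(L)^2N\big)\le M .$$

Let $v_i$ be an orthonormal eigenbasis of $L$, with eigenvalues $\lambda_i$. Put $s_i=v_i^\top Sv_i\ge0$ and $t_i=\max(-\lambda_i,0)$. Note that $\sum s_i\le1$. The function $\phi(t)=T_R(1+2t/c)^2-1$ is convex and increasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi(t_i)\le p(\lambda_i)^2$. By Jensen's inequality, $t=\sum s_it_i$ satisfies $\phi(t)\le M$.

Write $t=c\sinh^2\alpha$ with $\alpha\ge0$. Then $\phi(t)=\sinh^2(2R\alpha)$, and so
$$2R\alpha\le\log\big(\sqrt M+\sqrt{M+1}\big)\le\tfrac12\log(4M+2).$$
Hence $\operatorname{tr}(LS)\ge-t\ge-c\,\delta(M,R)$. $\square$

*Proof of Theorem 3.1.* Write $\delta=\delta(M,R)$ and suppose first that $G$ is finite. The cone $\{[\Gamma]_G:\Gamma\in\mathcal M_R\}$ is closed, because $\operatorname{tr}\Gamma$ bounds every summand in (1). Its dual cone consists of the symmetric matrices $W=[W]_G$ with $W_B\ge0$ on all balls of radius $R$.

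(a) If the claim fails, some such $W$ has $\operatorname{tr}(W\Sigma)+\chi\delta\operatorname{tr}(W\Lambda)<0$. Adding a small multiple of $I$, we may assume that the block diagonal part $D$ of $W$ is positive definite. Put
$$L=D^{-1/2}WD^{-1/2},\qquad S=D^{1/2}\Sigma D^{1/2},\qquad N=D^{1/2}\Lambda D^{1/2}.$$
Split a vector $x$ supported in a ball $B$ into its color classes $x_1,\dots,x_\chi$. Each class is an independent set, so $x_i^\top Lx_i=\|x_i\|^2$. Since $L_B\ge0$,
$$0\le x^\top Lx\le\chi\sum_ix_i^\top Lx_i=\chi\|x\|^2 .$$
Lemma 3.1 with $c=\chi$ gives $\operatorname{tr}(W\Sigma)\ge-\chi\delta\operatorname{tr}(D\Lambda)=-\chi\delta\operatorname{tr}(W\Lambda)$, a contradiction.

(b) If the claim fails, we can separate the cone from the compact box about $[\Sigma]_G$. This gives a dual $W$ with $\operatorname{tr}(W\Sigma)+\delta\sum_{k,j}|W_{kj}|<0$. Let $D$ be diagonal with entries $D_k=\sum_j|W_{kj}|$. As before, we may assume these are positive. Then $W\le D$. Define $L$ and $S$ as above. Lemma 3.1 with $c=1$ and $N=D$ again gives a contradiction.

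If $G$ is infinite, exhaust it by finite induced subgraphs. Their balls lie inside the corresponding balls of $G$. For each $o$ the resulting summands $\Gamma_o$ stay bounded, so they all converge along one subsequence. Each entry of (1) is a finite sum, so the limit has the required properties. $\square$

**Example 3.1.** Some noise must be added in (a), even if $R$ may be arbitrarily large. Let the agents be the edges of the 3-regular tree, adjacent when they share an endpoint. Let $\Sigma$ be the projection onto the $\ell^2$ functions that sum to zero around each vertex. This space is nonzero: start from one edge and multiply by $-1/2$ at each step outward. That three adjacent outputs sum to zero is a property of $[\Sigma]_G$. In a locally equivalent moving average, every vector in the range of a $\Gamma_o$ would therefore sum to zero around each vertex. A finitely supported function of this kind on a tree is zero.

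The amount of noise in Theorem 3.1(a) cannot be reduced in general.

**Theorem 3.2.** *Fix integers $d\ge3$ and $\ell,m\ge1$, and put $s=\log(d-1)/(2\ell)$. There are finite $2m$-colorable graphs of bounded degree, correlation matrices $\Sigma_n$ on them of norm $M_n\to\infty$, and radii $R_n$ with $\log M_n/(2R_n)\to s$, with the following property. If each $\Sigma_n+\varepsilon_nI$ is locally equivalent to an element of $\mathcal M_{R_n}$, then*
$$\liminf_n\varepsilon_n\ \ge\ m\Big(\sec\frac{\arccos\rho_d}{\ell}-1\Big).\tag{3}$$

The proof is in Appendix A. Along these sequences, the upper bound of Theorem 3.1(a) tends to $m(\cosh s-1)$. For $\ell=1$ this **equals** (3), because $1/\rho_d=\cosh\big(\tfrac12\log(d-1)\big)$. Small noise levels are reached by taking $d=3$ and $\ell\to\infty$. The ratio of the two bounds then tends to $\big(2\arcsin(1/3)/\log2\big)^2>0.96$.

## IV. Preserving the norm bound

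The moving average just constructed may have a much larger norm than $\Sigma$. At the price of a longer range and a small error, this can be avoided.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $G$ be any countable graph, let $0\le\Sigma\le MI$, and let $0<\varepsilon\le1/2$. Then there is a matrix $\Gamma$ with $0\le\Gamma\le MI$ and propagation at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$, such that*
$$|\Gamma(k,j)-\Sigma(k,j)|\le\varepsilon M\qquad\text{whenever }\operatorname{dist}(k,j)\le1 .$$

The proof is in Appendix B. The statement resembles Kaplansky's density theorem, but the approximation is uniform over all edges and the rate does not depend on the graph.

One consequence involves no graph at all. Discarding the small entries of a covariance can destroy positivity [15]. A sparse positive approximation nevertheless exists.

**Corollary 4.1.** *Let $0\le\Sigma\le MI$ and $0<\varepsilon\le1/2$. There is $\Gamma$ with $0\le\Gamma\le MI$ and $|\Gamma(k,j)-\Sigma(k,j)|\le\varepsilon M$ for all $k,j$, having at most $\exp\big(C'\varepsilon^{-1}\log^3(1/\varepsilon)\big)$ nonzero entries in each row. The constant $C'$ is absolute.*

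*Proof.* Take $M=1$, $\beta=\varepsilon/3$ and $n=\lceil1/\beta\rceil$. A row of a contraction has at most $\beta^{-2}$ entries of modulus greater than $\beta$. Let $G_1$ join the distinct pairs with $|\Sigma(k,j)|>\beta$. Given $G_i$, obtain $\Gamma_i$ from Theorem 4.1 with accuracy $\beta$. Form $G_{i+1}$ by adding to $G_i$ the distinct pairs with $|\Gamma_i(k,j)|>\beta$.

The error $|\Gamma_i(k,j)-\Sigma(k,j)|$ is at most $\beta$ on the diagonal and on $G_i$. It is at most $2\beta$ for distinct pairs outside $G_{i+1}$. A given pair falls in neither case for at most one $i$, and the error is then at most $1$. So $\Gamma=n^{-1}\sum_{i\le n}\Gamma_i$ has error at most $2\beta+1/n\le\varepsilon$. Its propagation in $G_n$ is at most $C\beta^{-1}\log^2(1/\beta)$, and $G_n$ has degree at most $n\beta^{-2}$. This gives the count. $\square$

## V. Local data and flocking

### A. Interpretation: idiosyncratic means locally short range

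Being idiosyncratic does not depend on where the agents are placed. A geometric characterization must therefore refer to all placements. A **wiring** of a sequence $\mathbf y$ is a partition of its agents into finite groups, together with a bounded-degree graph whose vertices are the groups. Each group is regarded as one vector-valued agent.

**Theorem 5.1.** *A sequence with uniformly bounded variances is idiosyncratic if and only if, in every wiring, $\Sigma+I$ is locally equivalent to the covariance of a moving average of finite range.*

*Proof.* A graph of degree at most $\Delta$ is $(\Delta+1)$-colorable. If $\Sigma$ is bounded, apply Theorem 3.1(a) with $\Lambda=\|\Sigma\|I$, $M=1$ and $R$ large. Then add the remaining white noise to the moving average.

Conversely, let $\Sigma$ be unbounded, with variances at most $\sigma^2$. Take 3-regular Ramanujan graphs $H_n$ on $n$ vertices, for an infinite set of $n$, and put $W_n=2.9I-A_{H_n}$. Since $3\rho_3<2.9$, inequality (2) shows that for each fixed $R$ and all large $n$, $W_n$ is positive semidefinite on every ball of radius $R$. The entries of $W_n$ sum to $-n/10$.

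Removing finitely many agents leaves $\Sigma$ unbounded. We can therefore treat the values of $n$ in turn. At each stage choose a finite set $S_n$ of unused agents, and a unit vector $a$ supported on it, with $a^\top\Sigma a>\sigma^2+29n(\sigma^2+1)$. Assign each $k\in S_n$ independently to a uniformly random vertex $g(k)$ of $H_n$. The quantity
$$Q_n=\sum_{k,j\in S_n}a_ka_j\,(\Sigma+I)(k,j)\,W_n\big(g(k),g(j)\big)$$
has expectation at most
$$-\frac{a^\top\Sigma a-\sigma^2}{10n}+2.9(\sigma^2+1)<0 .$$
Fix an assignment with $Q_n<0$. Add one unused agent to each of the $n$ groups, so that none is empty, and wire the groups according to $H_n$. Agents never used become isolated vertices.

Suppose that in this wiring $\Sigma+I$ is locally equivalent to the covariance of a moving average $\mathbf z$ of range $R$. Then $\zeta(i)=\sum_{k\in S_n,\,g(k)=i}a_k\mathbf z(k)$ is a moving average of range $R$ on $H_n$. Since $W_n$ involves only local pairs, $Q_n=\mathbb E\,\zeta^\top W_n\zeta$. By (1), this is nonnegative for large $n$, a contradiction. $\square$

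### B. When does local agreement force a flock?

Let $G$ have bounded degree. Define $\theta(G)$ as the supremum of the $\rho\in[0,1]$ for which some idiosyncratic field with unit variances has correlation at least $\rho$ on every edge.

**Theorem 5.2.** *Let $G$ have bounded degree, and write $\theta=\theta(G)$.*

*(a) The supremum is unchanged if only moving averages of finite range are admitted. In particular, $\theta=1$ if and only if $G$ has property A.*

*(b) If $G$ has property A, then for every field with bounded variances and every $\varepsilon>0$, $\Sigma+\varepsilon I$ is locally equivalent to the covariance of an idiosyncratic moving average.*

*(c) Otherwise, a unit-variance field with correlation at least $\rho>\theta$ on every edge is not idiosyncratic. If it has a GFA representation, then*
$$\sup_k\operatorname{Var}\hat{\mathbf y}(k)\ \ge\ \frac{\rho-\theta}{1-\theta},$$
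*and this bound is best possible for each $\rho\in(\theta,1)$.*

*Proof.* (a) For a bounded correlation matrix $\Sigma$ and any $\varepsilon>0$, Theorem 3.1(a) makes $(\Sigma+\varepsilon I)/(1+\varepsilon)$ locally equivalent to an element of some $\mathcal M_R$. Conversely, every correlation matrix of finite propagation is bounded.

(b) This is the tapering argument. By (a), choose a correlation matrix $K\in\mathcal M_R$, $R\ge1$, with $K\ge1-\beta$ on the edges. By (1) and the Schur product theorem, the entrywise product $K\circ\Sigma$ lies in $\mathcal M_R$. For small $\beta$, the matrix $[\Sigma-K\circ\Sigma]_G+\varepsilon I$ is diagonally dominant. It is therefore a sum of positive semidefinite matrices supported on single edges or vertices, and lies in $\mathcal M_1$. Add the two matrices.

(c) The first statement is the definition of $\theta$. Put $v=\inf_k\operatorname{Var}\tilde{\mathbf y}(k)$, so that the left side of the bound is $1-v$. We may assume $v>0$. The normalized field $\mathbf u(k)=\tilde{\mathbf y}(k)/\|\tilde{\mathbf y}(k)\|$ is then idiosyncratic, and on each edge
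$$2v\big(1-\mathbb E\,\mathbf u(k)\mathbf u(j)\big)\le\|\tilde{\mathbf y}(k)-\tilde{\mathbf y}(j)\|^2\le\|\mathbf y(k)-\mathbf y(j)\|^2\le2(1-\rho).$$
Hence $\theta\ge1-(1-\rho)/v$, which is the claimed bound.

For sharpness, note that $G$ is infinite, so constant loadings are not in $\ell^2$. Take $\mathbf y(k)=\sqrt c\,\mathbf x+\sqrt{1-c}\,\mathbf u(k)$, with $c$ slightly above the bound, $\mathbf u$ nearly optimal for $\theta$, and $\mathbf x$ of unit variance and uncorrelated with $\mathbf u$. $\square$

The last sentence of (a) weakens the condition in [7, Theorem 3(8)]: the kernels need only be bounded operators. This qualitative statement is close in spirit to [8], [9]. Theorem 3.1 also supplies the radius, and identifies $\theta$ with the moving average threshold when property A fails.

**Example 5.1.** Let $G$ be a disjoint union of finite $d$-regular graphs, $d\ge3$, with girths tending to infinity. Then $\theta(G)=\rho_d$, the threshold known for local rules on the tree [10].

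Indeed, on all but finitely many components the balls of radius $R$ are trees, so their adjacency matrices have norm at most $2\sqrt{d-1}$. By (1), the average edge correlation of a unit-variance moving average of range $R$ is at most $\rho_d$ there. Conversely, on components of large girth the weights $h(k,o)=(d-1)^{-\operatorname{dist}(k,o)/2}$, cut off at radius $R$, give edge correlations tending to $\rho_d$ as $R\to\infty$. On each of the finitely many remaining components, use one common variable.

The $d$-regular tree has the same local geometry. By the construction in the second example of Section I-B, it has $\theta=1$.

## VI. Dynamic models

The imitation can also be produced by a linear evolution of the type studied in [1, Sec. VI].

**Proposition 6.1.** *Let $G$ have degree at most $\Delta$, let $\Sigma$ be a bounded covariance, and let $\varepsilon>0$. There is a symmetric matrix $A$ of finite propagation, with $\|A\|<1$, such that the steady state covariance of*
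$$\mathbf y(t+1)=A\mathbf y(t)+\mathbf w(t),\qquad \operatorname{Var}\mathbf w(t)=(\varepsilon/8)I,$$
*with $\mathbf w$ white, is locally equivalent to $\Sigma+\varepsilon I$.*

*Proof.* By Theorem 3.1(a), there is a bounded $\Gamma\ge(\varepsilon/2)I$ of finite propagation that is locally equivalent to $\Sigma+\varepsilon I$. Put $\kappa=\varepsilon/8$, and let $U$ be the closed complex disc with diameter $[2\kappa,\|\Gamma\|+2\kappa]$. The Taylor polynomials $p_n$ of $(1-\kappa/z)^{1/2}$ about the center of $U$ are real and converge uniformly on $U$. Hence
$$h_n(z)=\frac{\kappa}{1-p_n(z)^2}-z\longrightarrow0\qquad\text{uniformly on }U .$$

For symmetric $X$ with $\|X\|\le\kappa$, the spectrum of $\Gamma+X$ lies inside $U$, at distance at least $\kappa$ from its boundary. By Cauchy's formula, both the norm and the Lipschitz constant of $X\mapsto h_n(\Gamma+X)$ tend to zero on this ball. Also $\|[Y]_G\|\le(\Delta+1)\|Y\|$ for every $Y$. So for large $n$ the map $X\mapsto-[h_n(\Gamma+X)]_G$ is a contraction of the ball, and it has a fixed point $X=[X]_G$.

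Take $A=p_n(\Gamma+X)$. It has finite propagation and, for large $n$, norm less than one. The steady state covariance is
$$\kappa(I-A^2)^{-1}=\Gamma+X+h_n(\Gamma+X),$$
whose local part is $[\Gamma]_G$. $\square$

## VII. Conclusions

On a bounded-degree network, idiosyncratic noise need not have uniformly decaying correlations. After an arbitrarily small white perturbation, however, it cannot be distinguished from a finite range model by the second order statistics of neighbors. For flocks of bounded variance the same holds in general only on networks with property A.

We have not shown that the rate in Theorem 3.1 is optimal when $M$ stays fixed, or that the rates in Section IV are optimal. The imitations are obtained by duality, and we do not claim that the agents can compute the coefficients locally.

## Appendix

### A. Proof of Theorem 3.2

Let $H_n$ be a bipartite $d$-regular Ramanujan graph on $n$ vertices. Replace each edge by a path of length $\ell$. The resulting graph $H_n'$ is bipartite, and its number of vertices $n'$ is proportional to $n$.

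We claim that the random walk on $H_n'$ has second largest eigenvalue at most
$$\lambda_*=\cos\big(\ell^{-1}\arccos\rho_d\big).$$
Let $f$ be an eigenfunction with eigenvalue $\lambda=\cos\varphi$, where $0<\varphi<\pi/\ell$. Along a subdivided edge, the recurrence $f_{i+1}+f_{i-1}=2\lambda f_i$ gives
$$f_\ell\sin\varphi=f_1\sin\ell\varphi-f_0\sin(\ell-1)\varphi .$$
Since $\sin\ell\varphi\ne0$, the function $f$ cannot vanish at all the original vertices. Average this identity over the $d$ edges at an original vertex, where $f_1$ averages to $\lambda f_0$. It follows that the restriction of $f$ to $H_n$ is an eigenfunction with eigenvalue $\cos\ell\varphi<1$. Thus $\cos\ell\varphi\le\rho_d$, and the claim follows.

Put $R_n=\ell\lfloor\log_{d-1}(n/\log n)\rfloor$. Balls of this radius in $H_n'$ have volume $O(n/\log n)$.

Now replace each vertex of $H_n'$ by a clique of $m$ agents, and join adjacent cliques completely. The new graph is $2m$-colorable. Let $\Sigma_n$ be its all-ones matrix. Then $M_n=mn'$ and $\log M_n/(2R_n)\to s$.

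Suppose a moving average of range $R_n$ matches $\Sigma_n+\varepsilon_nI$ locally. Averaging it over each clique gives a moving average of range $R_n$ on $H_n'$. Its covariance $\Gamma$ has diagonal entries $1+\varepsilon_n/m$ and edge entries $1$. By (1), $\Gamma$ is a sum of matrices $xx^\top$ with each $x$ supported in a ball of radius $R_n$. Summing (2) over these vectors gives
$$\operatorname{vol}H_n'\le\big(\lambda_*+o(1)\big)(1+\varepsilon_n/m)\operatorname{vol}H_n',$$
which is (3). $\square$

### B. Proof of Theorem 4.1

By passing to entrywise limits along an exhaustion, we may assume that $G$ is finite. Put $X=2\Sigma/M-I$. It suffices to find a symmetric contraction $Y$, of the stated propagation, with $[Y-X]_G$ entrywise at most $\varepsilon$ in modulus. We can then take $\Gamma=M(I+Y)/2$.

For symmetric $W=[W]_G$, let $D$ be diagonal with entries $D_k=\sum_j|W_{kj}|$. Write $|W|=(W^2)^{1/2}$. Then
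$$-D\le W\le D,\qquad \operatorname{tr}(WX)\le\operatorname{tr}|W|\le\operatorname{tr}D .$$
The admissible matrices $Y$ form a compact convex set. By separation, it is enough to find for each $W$ an admissible $Y$ with
$$\operatorname{tr}(WY)\ge\operatorname{tr}|W|-\varepsilon\operatorname{tr}D .\tag{4}$$
We discard the vertices with $D_k=0$.

The ideal choice would be $Y=\operatorname{sign}W$. Polynomial approximation of smoothed spectral projectors is a standard tool [16]. Here, however, the $D_k$ may have wildly different sizes, so each vertex needs its own smoothing scale. For $0<\eta\le1/4$ and $t>0$, put
$$K_t=tI+\eta D,\qquad W_t=K_t^{-1/2}WK_t^{-1/2},$$
$$Z=\frac2\pi\int_0^\infty K_t^{-1/2}\,W_t(I+W_t^2)^{-1}\,K_t^{-1/2}\,dt .$$
Note that $\|W_t\|\le1/\eta$.

*Step 1: $Z$ is a contraction.* Let $J=\eta D+iW$, whose spectrum lies in the open right half-plane. Write $\operatorname{Re}$ and $\operatorname{Im}$ for the Hermitian real and imaginary parts of a matrix. We have $J+tI=K_t^{1/2}(I+iW_t)K_t^{1/2}$ and
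$$\log J=\int_0^\infty\big((1+t)^{-1}I-(J+tI)^{-1}\big)\,dt .$$
Together these give $Z=\frac2\pi\operatorname{Im}\log J$.

The bound on such imaginary parts is known from the theory of the spectral shift operator [17]. We recall the argument. We have
$$\int_0^b(J\pm i\tau I)^{-1}d\tau=\mp i\big(\log(J\pm ibI)-\log J\big),$$
and $\log(J\pm ibI)=(\log b\pm i\pi/2)I+o(1)$ as $b\to\infty$. Taking real parts,
$$\frac\pi2I\mp\operatorname{Im}\log J=\int_0^\infty\operatorname{Re}(J\pm i\tau I)^{-1}d\tau\ge0,$$
because $\operatorname{Re}J>0$. Thus $\|Z\|\le1$.

*Step 2: $Z$ is nearly optimal.* With $\psi(x)=x^2/(1+x^2)$,
$$\operatorname{tr}(WZ)=\frac2\pi\int_0^\infty\operatorname{tr}\psi(W_t)\,dt .$$
At $\eta=0$ the right side equals $\operatorname{tr}|W|$. For fixed $t$,
$$-\partial_\eta\operatorname{tr}\psi(W_t)=\operatorname{tr}\big(DK_t^{-1}W_t\psi'(W_t)\big).$$
Now $0\le x\psi'(x)\le\min(\tfrac12,2x^2)$, and $(W_t^2)_{kk}\le t^{-2}\sum_jW_{kj}^2\le D_k^2/t^2$. Therefore
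$$0\le-\partial_\eta\operatorname{tr}\psi(W_t)\le\sum_k\frac{D_k}{t+\eta D_k}\min\Big(\frac12,\frac{2D_k^2}{t^2}\Big).$$
Integrate in $t$, splitting the $k$-th term at $t=2D_k$. The result is at most $\big(\tfrac12\log(1+2/\eta)+\tfrac14\big)\operatorname{tr}D$. Integrating in $\eta$ from zero then gives, with an absolute constant $C_1$,
$$\operatorname{tr}(WZ)\ge\operatorname{tr}|W|-C_1\eta\log(1/\eta)\operatorname{tr}D .\tag{5}$$

*Step 3: $Z$ is close to a matrix of short propagation.* Let $n=\lceil\eta^{-1}\log(2/\eta^3)\rceil$, and define
$$r(u)=\frac{T_n(1-2\eta^2u)}{T_n(1+2\eta^2)},\qquad p(x)=\frac{x+x^3r(x^2)}{1+x^2}.$$
Since $r(-1)=1$, the function $p$ is a polynomial of degree $2n+1$, and $p(0)=0$. Since $T_n(1+2\eta^2)\ge\frac12e^{n\eta}$, we have $|r|\le\eta^3$ on $[0,\eta^{-2}]$. Consequently
$$\Big|p(x)-\frac{x}{1+x^2}\Big|\le\frac{\eta^3x^2}{2}\qquad\text{for }|x|\le1/\eta .$$

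The convergent integral
$$Z'=\frac2\pi\int_0^\infty K_t^{-1/2}p(W_t)K_t^{-1/2}\,dt$$
has propagation at most $2n+1$. From $-D\le W\le D$ we get $WK_t^{-1}W\le\eta^{-1}WD^{-1}W\le\eta^{-1}D$. Hence
$$\pm(Z'-Z)\le\frac{\eta^3}\pi\int_0^\infty K_t^{-1}WK_t^{-1}WK_t^{-1}dt\le\frac{\eta^2}\pi\int_0^\infty DK_t^{-2}dt=\frac\eta\pi I .$$

So $Y=Z'/(1+\eta)$ is a contraction, and $\|Y-Z\|\le2\eta$. By (5), it satisfies (4) when $\eta=c\,\varepsilon/\log(1/\varepsilon)$ for a small absolute constant $c$. With this choice $2n+1\le C\varepsilon^{-1}\log^2(1/\varepsilon)$. $\square$
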